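\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{defn}{Definition}

\title{Optimal channel numbers for dimension reduction by CNNs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep convolutional neural networks (CNNs) map high-dimensional data to short feature vectors. We determine, up to constant factors, how many channels they need to do so without distorting the data. Let $n_j$ be the number of channels after the $j$th downsampling, and let $H$ be the sum of $1/n_j$ over the levels at which the signal is compressed. We prove that a ReLU architecture can embed every set of $N$ points with distortion $1+\varepsilon$ if and only if $H\log N\lesssim\varepsilon^2$, provided that $N$ exceeds a fixed power of the network size. The necessity holds for arbitrary weights chosen after seeing the data, for filters with bounded overlap, and in both 1D and 2D. Consequently, with $k=\varepsilon^{-2}\log N$, the Johnson--Lindenstrauss lemma for CNNs on $\RR^d$ takes $\Theta(k\log(d/k))$ channels and $\Theta(k^2\log^3(d/k))$ parameters. As applications, we approximate Lipschitz functions on an $m$-dimensional manifold with $O(\log^3d+\varepsilon^{-m})$ parameters, and we show that the condition on $H$ is needed for the stable representation of even a single Lipschitz function.
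\end{abstract}

\section{Introduction}

A deep classifier usually has two parts. A deep convolutional neural network (DCNN) reduces a long signal to a few features, and a fully connected network makes a prediction from them. The first part repeatedly lowers the spatial resolution and relies on its channels to keep the information that would otherwise be lost.

For fully connected layers, the cost of such a reduction is known. The Johnson--Lindenstrauss lemma \cite{JL} maps any $N$ points of $\RR^d$ to $O(k)$ features, $k=\varepsilon^{-2}\ln N$, and preserves their distances up to a factor $1+\varepsilon$. Larsen and Nelson \cite{LN17} showed that no map, linear or not, does better over nearly the whole range of parameters. A dense layer of this size has order $kd$ weights. We study the same question for DCNNs.

Write $[n]=\{1,\dots,n\}$. Positions in a signal are numbered from $0$, and entries beyond its end are zero. The convolution with filter $w\in\RR^s$ and stride $t$ is $(w*_tx)_i=\sum_{k=0}^{s-1}w_kx_{ti+k}$. Norms without a subscript are Euclidean. The letters $c,C$ denote positive constants, absolute unless stated otherwise, which may change from line to line.

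\begin{defn}\label{def:cnn}
Let $d=2^J$, $J\ge1$. An architecture consists of strides $t_l\in\{1,2\}$, filter sizes $s_l\ge t_l$ and channel numbers $q_l\ge1$, $l\in[T]$, with exactly $J$ strides equal to $2$. A DCNN with this architecture is a map $h=h_T:\RR^d\to\RR^{q_T}$, where $h_0(x)=x$, $q_0=1$, and
\[
h_l(x)_a=\sigma\Big(\sum_{b=1}^{q_{l-1}}W^{(l)}_{a,b}*_{t_l}h_{l-1}(x)_b+B^{(l)}_a\Big),\qquad a\in[q_l].
\]
Here $\sigma(u)=\max\{u,0\}$, and the filters $W^{(l)}_{a,b}\in\RR^{s_l}$ and biases $B^{(l)}_a\in\RR$ are arbitrary.
\end{defn}

The \emph{level} $j(l)$ of layer $l$ is the number of strides equal to $2$ among $t_1,\dots,t_l$. Let $n_j$ be the smallest channel number at level $j$, and let $U=\sum_{l=1}^Tq_l$. The \emph{overlap} $\omega$ is the least integer such that, for every $l$, the length $1+\sum_{k\le l}(s_k-1)2^{j(k-1)}$ of the receptive field is at most $\omega2^{j(l)}$. Thus $\omega=1$ when filter size equals stride, and $\omega\le s-1$ when all layers have filter size $s$ and stride $2$. Level $j$ stores fewer than $d$ numbers exactly when $n_j<2^j$. We put
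\[
H=\sum_{j\in[J]:\ n_j<2^j}\frac1{n_j}.
\]

\begin{defn}
The distortion of $h$ on $X\subset\RR^d$ is $\dist(h,X)=\Lip(h|_X)\Lip\big((h|_X)^{-1}\big)$, and is infinite if $h|_X$ is not injective. The optimal distortion of an architecture is
\[
\D(N)=\sup_{2\le|X|\le N}\ \inf_h\ \dist(h,X),
\]
where the infimum is over all filters and biases.
\end{defn}

The network may depend on $X$. A lower bound for $\D(N)$ therefore applies to the result of every training method.

The approximation theory of DCNNs was developed by Zhou \cite{Zhou}, Oono and Suzuki \cite{OS} and others. Our starting point is the work of Li, Feng and Zhou \cite{LFZ}. They showed that a DCNN of depth $\log_2d$ computes any $m$ linear features with at most $8md$ parameters, the channels at level $j$ corresponding to a basis of the patches of length $2^j$ of the feature vectors. To reduce the dimension of data, they let the network compute a dense random projection. This uses as many parameters as a dense layer, and leaves open how many channels the task itself requires.

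We obtain three results. First, $\D(N)-1$ is of order $\sqrt{H\ln N}$ as long as this quantity is bounded, and $\D(N)$ is unbounded otherwise. The lower bound is the main contribution. Second, we deduce the optimal numbers of channels and parameters: weight sharing multiplies the necessary width by $\Theta(\log(d/k))$. Third, we give upper and lower bounds for the approximation of functions on low-dimensional sets by deep classifiers.

\section{Stable feature extraction by DCNNs}

\subsection{The case of 1D CNNs}

\begin{thm}\label{thm:main}
Consider an architecture in which no $n_j$ lies strictly between $2^{j-1}$ and $2^j$. For every $N\ge(2\omega U)^C$,
\begin{equation}\label{eq:main}
\Big(1+\frac c\omega\sqrt{H\ln N}\Big)^{1/10}\ \le\ \D(N)\ \le\ \exp\Big(C\sqrt{H\ln N}+CH\ln N\Big).
\end{equation}
In particular, if $H\ln N\le1$, then $\frac c\omega\sqrt{H\ln N}\le\D(N)-1\le C\sqrt{H\ln N}$.
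\end{thm}

The assumption on $n_j$ says that a level which compresses does so by a factor of at least two. It holds whenever the channel numbers are powers of two. The required $N$ can be polylogarithmic in $d$. Neither assumption is needed for the upper bound, which comes from random filters. For constant width, the next lemma is essentially the known estimate for Gaussian tensor train sketches \cite{Ahle,CDF}.

\begin{lem}\label{lem:random}
For every architecture there is a random matrix $A$ with the following properties. On any bounded set, $x\mapsto Ax$ is computed by a DCNN with this architecture, up to an additive constant. For each unit vector $x$ and each $u\ge1$,
\[
\PP\Big(\big|\ln\|Ax\|^2\big|>C(\sqrt{Hu}+Hu)\Big)\le2e^{-u}.
\]
\end{lem}

\begin{proof}
Use one channel at level $0$, $n_j$ channels at level $j\ge1$, and only the first $t_l$ entries of each filter. Layers of stride $1$ copy their input. Large biases make each ReLU act as the identity on the bounded set, as in \cite{LFZ}. The $j$th layer of stride $2$ applies one matrix $G_j$ with $n_j$ rows to every pair of adjacent feature vectors. In the linear network these pairs lie in a fixed subspace of dimension at most $2^j$. If $n_j\ge2^j$, take $G_j$ isometric on that subspace. Otherwise give $G_j$ independent $N(0,1/n_j)$ entries. We may assume $H>0$.

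Given the earlier layers, a Gaussian layer with $n$ rows multiplies the squared norm by a convex combination of $\chi_n^2/n$ variables. This follows from the singular value decomposition of its input. For $p\ge1$ or $-n/4\le p\le0$, convexity bounds the $p$th moment of this factor by
\[
\Big(\frac2n\Big)^p\frac{\Gamma(n/2+p)}{\Gamma(n/2)}\le\exp\Big(\frac{2|p|+10p^2}n\Big).
\]
Indeed, the logarithm of the left side has derivative in $[-2/n,0]$ at $0$, and second derivative at most $20/n$ on $[-n/4,\infty)$. Hence $\EE\|Ax\|^{2p}\le\exp((2|p|+10p^2)H)$ for $p\ge1$ and for $-1/(4H)\le p\le0$. Apply Markov's inequality with $p=\max\{1,\sqrt{u/H}\}$ and with $p=-\min\{1/(4H),\sqrt{u/H}\}$.
\end{proof}

Taking $u=2\ln N$ and a union bound over pairs of points gives the upper bound in \eqref{eq:main}.

For the lower bound we use the patch spaces of \cite{LFZ}. Let $A$ be a real matrix with $2^J$ columns. Cut each row into consecutive patches of length $2^j$, and let $\rho_j(A)$ be the dimension of the span of all these patches. Each level at which $\rho_j(A)$ is small causes an error. The following proposition says that the errors of different levels cannot be made to cancel.

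\begin{prop}\label{prop:core}
Let $\mathcal J\subset[J]$ be nonempty, and let $r_j\le\min\{W,2^{j-1}\}$, $j\in\mathcal J$, be positive integers. There is a random unit vector $z\in\CC^{2^J}$ with the following property. Suppose that $\rho_j(A)\le r_j$ for all $j\in\mathcal J$, that $D\ge1$ and $\ell\ge\ln(1000JW)$, and that
\[
\PP\big(\|Az\|^2\notin[1,D]\big)\le e^{-108\ell}.
\]
Then
\[
D^5-1\ge\frac1{20}\Big(\ell\sum_{j\in\mathcal J}\frac1{r_j}\Big)^{1/2}.
\]
\end{prop}

The proof is in Appendix A. Two further steps are needed for Theorem~\ref{thm:main}. A ReLU network can switch on different neurons at different positions, so its Jacobian may have large patch spaces. We construct inputs near which this does not happen. We must also replace $z$ by one small set that works against all weights. Both steps are carried out in Appendix B.

\subsection{The case of a fixed filter size}

\begin{cor}\label{cor:size}
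Consider architectures with all strides $2$ and a fixed filter size $s\ge2$, and allow constants to depend on $s$. Let $0<\varepsilon\le1$, $N\ge(2J/\varepsilon)^C$ and $k=\varepsilon^{-2}\ln N\le d/4$. Among those with $\D(N)\le1+\varepsilon$, the least value of $\max_jn_j$ and the least number of parameters are, respectively,
\[
\Theta\big(k\log(d/k)\big)\qquad\text{and}\qquad\Theta\big(k^2\log^3(d/k)\big).
\]
\end{cor}

\begin{proof}
Put $\nu=J-\lceil\log_2k\rceil\ge2$, which is comparable to $\log(d/k)$. Take $n_j=\min\{2^j,w\}$, where $w$ is the least power of two above $Ck\nu$. Then $H\le\nu/w$, so $\D(N)\le1+\varepsilon$, and there are $O(\nu w^2)$ parameters.

Conversely, suppose $\D(N)\le1+\varepsilon$. Rounding the $n_j$ up to powers of two does not increase $\D(N)$, and changes both counts by bounded factors. If $U>k^2J^3$, both lower bounds are clear. Otherwise Theorem~\ref{thm:main} applies and gives $H\le C/k$. The levels $j>J-\nu$ with $n_j\ge2^j$ contribute at most $1/k$ to $\sum1/n_j$. Thus $\sum_{j>J-\nu}1/n_j\le C/k$, and so $\max_jn_j\ge ck\nu$. Finally $n_{j-1}n_j\ge(1/n_{j-1}+1/n_j)^{-2}$, and Jensen's inequality over the last $\nu-1$ pairs gives $\sum_jn_{j-1}n_j\ge ck^2\nu^3$.
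\end{proof}

\begin{remark}
The extra factor $\log(d/k)$ in the width is caused by weight sharing. It disappears if the biases of the first layer alone may depend on the position. Indeed, for bounded $x$ and large $B$, the sum $\sigma(x\pm B)+\sigma(-x\mp B)$ equals $B\pm x$. The later layers can add up such terms. So $O(k)$ channels then realize any sign matrix with $O(k)$ rows, and sign matrices satisfy the Johnson--Lindenstrauss lemma \cite{Ach}.
\end{remark}

\subsection{The case of 2D CNNs}

A 2D architecture acts on $2^J\times2^J$ images, with $s_l\times s_l$ filters and stride $t_l$ in both directions. The quantities $n_j,U,\omega$ and $\D(N)$ are defined as before.

\begin{thm}\label{thm:2d}
For a 2D architecture in which no $n_j$ lies strictly between $4^j/2$ and $4^j$, let $H=\sum_{j:\,n_j<4^j}1/n_j$. Then \eqref{eq:main} holds for $N\ge(2\omega U)^C$, with $c/\omega^2$ in place of $c/\omega$.
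\end{thm}

The proof uses the hierarchical vectorization of \cite{LFZ} and is given at the end of Appendix B. If the number of channels doubles at each downsampling, a common design, then $H$ is at most twice its first term, whatever the size of the image. With constant width, $H$ grows linearly with the number of compressing levels.

\section{Approximation Analysis}

We say that a bounded set $X\subset\RR^d$ has \emph{secant dimension at most} $k\ge1$ if, for every $0<\eta\le1$, the vectors $(x-y)/\|x-y\|$ with $x\ne y$ in $X$ can be covered by at most $(2/\eta)^k$ balls of radius $\eta$ centered at unit vectors. For $N$ points one can take $k=O(\ln N)$. For a bounded subset of a union of $N$ affine spaces of dimension $m$, one can take $k=O(m+\ln N)$. For a compact smooth $m$-dimensional submanifold with volume $V$ and condition number $1/\tau$, the covering estimates of \cite[Appendix C]{EW} give a value of $k$ that depends only on $m,V,\tau$.

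\begin{lem}\label{lem:chain}
If $X$ has secant dimension at most $k$ and $Hk\le c$, then some DCNN $h$ with the given architecture satisfies
\[
\big|\,\|h(x)-h(y)\|^2-\|x-y\|^2\big|\le C\sqrt{Hk}\,\|x-y\|^2,\qquad x,y\in X.
\]
\end{lem}

\begin{proof}
We use a standard chaining argument. Take $A$ from Lemma~\ref{lem:random} and put $Q(x,y)=\langle Ax,Ay\rangle-\langle x,y\rangle$. For a unit secant $v$, let $v_i$ be a nearest center in a fixed cover of radius $2^{-i}$. Then
\[
Q(v,v)=Q(v_0,v_0)+\sum_{i\ge1}Q(v_i-v_{i-1},v_i+v_{i-1}).
\]
At most $4^{k(i+1)}$ pairs $(x,y)$ occur as arguments of the $i$th term. Apply Lemma~\ref{lem:random} with $u=5k(i+1)$ to the directions of the nonzero vectors $x/\|x\|\pm y/\|y\|$. The failure probabilities sum to less than $1$. By polarization, some $A$ therefore satisfies $|Q(x,y)|\le(e^{C(i+1)\sqrt{Hk}}-1)\|x\|\|y\|$ for all $i$ and all these pairs. Since $\|x\|\|y\|\le6\cdot2^{-i}$, summing over $i$ proves the claim.
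\end{proof}

Let $\mathcal N(X,\eta)$ be the least size of an $\eta$-net contained in $X$.

\begin{thm}\label{thm:approx}
Let $X$ have secant dimension at most $k$. There is a DCNN $h$ with filter size $2$, stride $2$, at most $Ck\log d$ channels per layer and at most $Ck^2\log^3d$ parameters with the following property. For every $1$-Lipschitz $F:X\to\RR$ and every $\eta>0$, some feedforward ReLU network $\Psi$ with at most $Ck\,\mathcal N(X,\eta)$ nonzero parameters satisfies
\[
\sup_{x\in X}|\Psi(h(x))-F(x)|\le C\sqrt k\,\eta.
\]
In particular, on a compact smooth $m$-dimensional submanifold, uniform error $\varepsilon$ is reached with $O(\log^3d+\varepsilon^{-m})$ parameters, with a constant that depends only on $m,V,\tau$.
\end{thm}

\begin{proof}
Take $n_j=\lceil CkJ\rceil$ for $j<J$ and $n_J=\lceil Ck\rceil$. Lemma~\ref{lem:chain} gives $h$ with $\frac12\|x-y\|\le\|h(x)-h(y)\|\le2\|x-y\|$ on $X$. For a smallest $\eta$-net $\{x_i\}$ put
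\[
\Psi(v)=\min_i\big\{F(x_i)+2\|v-h(x_i)\|_1\big\}.
\]
An absolute value and a minimum of two numbers each take $O(1)$ ReLU units, which gives the size bound. At $v=h(x)$, every term is at least $F(x_i)+\|x-x_i\|\ge F(x)$. The term of a nearest $x_i$ is at most $F(x)+\eta+4\sqrt{n_J}\,\eta$. For a manifold, use $\mathcal N(X,\eta)=O(1+\eta^{-m})$; see \cite{EW}.
\end{proof}

Here one feature map serves all targets $F$. The next result shows that fitting the features to a single target does not remove the need for channels, if the representation is to be stable.

\begin{thm}\label{thm:single}
Under the assumptions of Theorem~\ref{thm:main}, with $H>0$, there are a set $X$ of at most $N$ points and a $1$-Lipschitz $F:X\to\RR$ with the following property. Whenever $F=\Psi\circ h$ on $X$, for a DCNN $h$ with the given architecture and any function $\Psi$,
\[
\Lip(\Psi)\Lip(h|_X)\ge\Big(1+\frac c\omega\sqrt{H\ln N}\Big)^{1/10}.
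\]
\end{thm}

The proof is in Appendix B.

\section{Discussion and Conclusion}

For Lipschitz functions on a manifold, \cite{LFZ} reaches $L^p$ error $\varepsilon$ with $\varepsilon^{-O(m\ln d)}$ parameters, besides a convolutional part of size at least linear in $d$. Liu, Chen, Zhao and Liao \cite{Liu} obtained the intrinsic exponent for convolutional residual networks, with a size that grows at least linearly in $d$. Wang and Wu \cite{WW} obtained polylogarithmic dependence on $d$ for functions of a few coordinates. Theorem~\ref{thm:approx} has such dependence for manifolds in arbitrary position.

A linear DCNN with filter size and stride $2$ is a tensor train \cite{Ose} with modes of size two, and the $\rho_j(A)$ are its ranks. Random maps of this and related forms were studied by Rakhshan and Rabusseau \cite{RR} and by Ahle et al.\ \cite{Ahle}. Cazeaux, Dupuy and Figueroa Justiniano \cite{CDF} proved that a Gaussian tensor train of order $J$ and rank $O(\varepsilon^{-2}J\log(1/\delta))$ preserves the norm of a vector with probability $1-\delta$. Cama\~no, Epperly, Meyer and Tropp \cite{CEMT} showed that Gaussian tensor trains need rank proportional to $J$ to behave like Gaussian vectors. Sums of reciprocal widths also govern fully connected networks at random initialization \cite{Hanin,HN}. All these results concern particular distributions of weights. Theorem~\ref{thm:main} shows that in a DCNN the same sum constrains every choice of weights, even with the nonlinearity. The bound of \cite{LN17} gives only $n_J\gtrsim k$.

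Several ideas in our proofs come from elsewhere. The swap identity in Lemma~\ref{lem:purity} is standard in quantum information, and the effect it detects is related to purification by measurement \cite{FHH}. The random walk in that lemma is the one used in change-point estimation \cite{Hinkley}. Larsen and Nelson \cite{LN16} turned a hard distribution into a hard finite set for dense linear maps.

Our results have limits. The two sides of \eqref{eq:main} do not match when $H\ln N$ is large. The exponent in the condition $N\ge(2\omega U)^C$ is large, and we have not optimized it. The lower bound is for the worst case, and the set we construct contains very close points, so particular data may need fewer channels. In the range of bounded distortion, however, the worst-case ability of an architecture to reduce dimension is determined by the single number $H$, and random linear filters are optimal up to constants.

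\section{Appendix A}

This appendix proves Proposition~\ref{prop:core}. The vector $z$ will be a tensor product of independent blocks, and we first study one block.

Let $S$ be even and $L\ge0$. Let $g\in\CC^S$ and $u_1,\dots,u_L\in\CC^2$ be independent and uniform on the unit spheres, and put $u=u_1\otimes\dots\otimes u_L$. Let $R(x)=x^*\Gamma x$ be a nonnegative Hermitian form on $\CC^S\otimes(\CC^2)^{\otimes L}$. We also write $R$ for the random variable $R(g\otimes u)$, and we define the positive semidefinite matrix $K=K(u)$ by
\[
R(g\otimes u)=S\,g^*K(u)g.
\]
Then $\EE_gR=\tr K$. If $\Gamma\ne0$ and $\varrho=\Gamma/\tr\Gamma$, then $K=2^L(\EE R)(I\otimes u)^*\varrho(I\otimes u)$. A uniform unit vector $v\in\CC^n$ satisfies
\begin{equation}\label{eq:swap}
\EE\,(vv^*)\otimes(vv^*)=\frac{I+\Pi}{n(n+1)},
\end{equation}
where $\Pi$ swaps the two factors. Hence $\EE_gR^2\le2(\tr K)^2$, and we obtain
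\begin{equation}\label{eq:crude}
\tr K\le2^L\,\EE R,\qquad\EE R^2\le2^{L+1}(\EE R)^2.
\end{equation}

We say that $R$ has \emph{ranks at most} $r_0,\dots,r_L\in\{1,2,\dots,\infty\}$ if, for each $k$, it vanishes on $\mathcal V_k\otimes(\CC^2)^{\otimes(L-k)}$ for some subspace $\mathcal V_k\subset\CC^S\otimes(\CC^2)^{\otimes k}$ of codimension at most $r_k$. In that case $K(u)$ has rank at most $\min_kr_k$, since it annihilates every $g$ with $g\otimes u_1\otimes\dots\otimes u_k\in\mathcal V_k$. Put $\mu=\sum_{k=0}^L1/r_k$. The first lemma shows that the $L+1$ rank constraints contribute additively.

\begin{lem}\label{lem:purity}
If $R$ has ranks at most $r_0,\dots,r_L$, then $\EE\tr K^2\ge\frac19\mu(\EE R)^2$.
\end{lem}

\begin{proof}
We may assume $\EE R=1$. For $E\subset[L]$, let $\varrho_E$ be the partial trace of $\varrho$ over the factors $\CC^2$ with index outside $E$, and let $\pi(E)=\tr\varrho_E^2$. Write $\tr K^2=\tr((K\otimes K)\Pi)$ and apply \eqref{eq:swap} to each $u_i$. Expanding the product gives
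\begin{equation}\label{eq:expand}
\EE\tr K^2=\Big(\frac23\Big)^L\sum_{E\subset[L]}\pi(E).
\end{equation}
The matrix $\varrho_{[k]}$ has trace one and annihilates $\mathcal V_k$. Hence $\pi([k])\ge1/r_k$, where $[0]=\emptyset$.

Adding or removing one element of $E$ changes $\pi(E)$ by a factor of at most $2$. To see this, let $\theta=(\theta_{ab})_{a,b=1}^2$ be a positive semidefinite block matrix and put $x=\|\theta_{11}\|_F^2+\|\theta_{22}\|_F^2$. With $Z=\operatorname{diag}(I,-I)$ we have $0\le\tr(\theta Z\theta Z)=x-2\|\theta_{12}\|_F^2$. Therefore both
\[
\tr\theta^2=x+2\|\theta_{12}\|_F^2\quad\text{and}\quad\tr(\theta_{11}+\theta_{22})^2=x+2\tr(\theta_{11}\theta_{22})
\]
lie in $[x,2x]$. It follows that, for all $E$ and $k$,
\begin{equation}\label{eq:cloud}
\Big(\frac23\Big)^L\pi(E)\ge\frac{P_k(E)}{r_k},\qquad P_k(E):=\Big(\frac23\Big)^L2^{-|E\triangle[k]|}.
\end{equation}
Here $P_k$ is the law of the random set obtained from $[k]$ by changing the membership of each element of $[L]$ independently with probability $1/3$.

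Let $\mathcal E_k$ be the family of sets $E$ with $|E\triangle[k]|<|E\triangle[k']|$ for all $k'\ne k$. These families are disjoint. Under $P_k$, as $k'$ moves away from $k$ in either direction, $|E\triangle[k']|-|E\triangle[k]|$ is a random walk with steps $+1$ and $-1$ of probabilities $2/3$ and $1/3$. The two walks are independent, and each stays strictly positive with probability at least $1/3$. Thus $P_k(\mathcal E_k)\ge1/9$. Sum \eqref{eq:cloud} over $E\in\mathcal E_k$ and over $k$, and use \eqref{eq:expand}.
\end{proof}

A second moment can be produced by very rare events, which a small data set would miss. The next lemma therefore passes to a bounded function close to $R$.

\begin{lem}\label{lem:block}
Let $\beta=e^\ell\ge\max\{1000,2^{L+3}\}$, $1+2/\beta\le D\le\beta$ and $p=\ell/(D^5-1)$. Let $R$ have ranks at most $r_0,\dots,r_L$, with $\min_kr_k\le S/2$ and $\mu\ge1/\beta$. If $\varphi=\varphi(g,u)$ takes values in $[1,D]$ and $\EE|\varphi-R|\le\beta^{-50}$, then
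\[
\ln\EE e^{p\varphi}\ge p\,\EE\varphi+\frac{p^2\mu}{100}.
\]
\end{lem}

\begin{proof}
Put $a=1/D$ and $b=D^2$. Then
\begin{equation}\label{eq:p}
\beta^{-5}\le p\le\beta^2,\qquad p(b-a)\le p(b-a)b/a\le\ell.
\end{equation}
Points outside $[a,b]$ are at distance at least $1/\beta$ from $[1,D]$, so $\PP(R\notin[a,b])\le\beta^{-49}$. Call $u$ \emph{good} if $\PP_g(R\notin[a,b])\le\beta^{-20}$. The other $u$ have probability at most $\beta^{-29}$.

In Steps 1--3 we fix a good $u$. Let $\lambda_1\ge\dots\ge\lambda_S$ be the eigenvalues of $K$. Then $\lambda_1>0$, and $\lambda_i=0$ for $i>S/2$. We have $R=S\sum_i\lambda_iw_i$, where the squared moduli $w_i$ of the coordinates of $g$ in an eigenbasis form a uniform point $w$ of the standard simplex.

\emph{Step 1: $p\lambda_1\le1$.} Define $t$ by $1-t=e^{-\ell/S}$. For each vertex $e_i$, the law of $(1-t)w+te_i$ has density at most $(1-t)^{1-S}\le\beta$ with respect to that of $w$. Taking $i=S$ and $i=1$, we see that with positive probability all three numbers
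\[
R,\qquad(1-t)R,\qquad(1-t)R+tS\lambda_1
\]
lie in $[a,b]$. Hence $1-t\ge a/b$ and $tS\lambda_1\le b-a$. Since $1-e^{-x}\ge xe^{-x}$, we also have $tS\ge\ell(1-t)\ge\ell a/b$. The claim follows from \eqref{eq:p}.

\emph{Step 2: the exponential moment.} For $i\le S/2$ put $y_i=\frac S2(w_i+w_{i+S/2})$, so that $\EE y_i=1$. Then $Sw_i=y_iv_i$, where the $v_i$ are uniform on $[0,2]$ and independent of each other and of $(y_i)$. The function $\chi(x)=\ln\EE e^{xv_1}=x+\ln(\sinh(x)/x)$ is convex. For $0\le x\le1$ it is at least $x+\ln(1+x^2/6)\ge x+x^2/7$. By Jensen's inequality and Step 1,
\[
\EE_ge^{p(R-1)}=e^{-p}\,\EE\exp\sum_{i\le S/2}\chi(p\lambda_iy_i)\ge e^{Y},\qquad Y=Y(u):=p(\tr K-1)+\frac{p^2}7\tr K^2.
\]

\emph{Step 3: truncation.} The function $G(x)=\PP_g(R>x)$ is log-concave by the Brunn--Minkowski inequality. As $R$ has no atoms, $G(a)\ge1/2$, and $G(b)\le\beta^{-20}$. Thus for $x\ge0$,
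\[
G(b+x)\le\beta^{-20}(2\beta^{-20})^{x/(b-a)}\le\beta^{-20}e^{-2px}.
\]
Put $\psi(x)=e^{p(\min\{x,b\}-1)}$. Since $e^{p(b-1)}\le\beta$,
\[
\EE_ge^{p(R-1)}-\EE_g\psi(R)=\int_0^\infty pe^{p(b+x-1)}G(b+x)\,dx\le\beta^{-19}.
\]

\emph{Step 4: averaging over $u$.} The function $\psi$ is $\beta^3$-Lipschitz, and $\psi(\varphi)=e^{p(\varphi-1)}\ge1$. Steps 2 and 3 give
\[
\EE\exp(Y\one_{\rm good})\le\EE\psi(R)+\beta^{-19}+\beta^{-29}\le(1+2\beta^{-19})\,\EE e^{p(\varphi-1)}.
\]
By \eqref{eq:crude}, $\tr K\le2^L(D+1)\le\beta^2$ for every $u$, and so $|Y|\le\beta^8$. Jensen's inequality and Lemma~\ref{lem:purity} now yield
\[
\ln\EE e^{p(\varphi-1)}\ge\EE Y-3\beta^{-19}\ge p(\EE R-1)+\frac{p^2\mu}{63}(\EE R)^2-3\beta^{-19}.
\]
Finally, $\EE R\ge\EE\varphi-\beta^{-50}\ge1-\beta^{-50}$ and $p^2\mu\ge\beta^{-11}$. Replacing $63$ by $100$ absorbs all the error terms.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
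Set $r_j=\infty$ for $j\notin\mathcal J$, and let $H_r=\sum_j1/r_j$. Identify $\CC^{2^J}$ with $(\CC^2)^{\otimes J}$ so that the first $j$ factors give the position inside a patch of length $2^j$. If $\rho_j(A)\le r_j$, then
\begin{equation}\label{eq:kernel}
\{x\in(\CC^2)^{\otimes j}:\ A(x\otimes v)=0\text{ for all }v\}\quad\text{has codimension at most }r_j.
\end{equation}

\emph{Construction of $z$.} Let $j_0=\min\mathcal J$ and $B=\lceil\log_2(2W)\rceil$. Consider the intervals $[j_0+qB,j_0+(q+1)B)\cap[J]$, $q\ge0$. Either those with even $q$ or those with odd $q$ carry at least half of $H_r$. Keep that class, and discard the intervals that miss $\mathcal J$. Write the remaining ones in increasing order as $\{c_i,\dots,c_i+L_i\}$, $i\in[n]$, and put
\[
\mu_i=\sum_{k=0}^{L_i}\frac1{r_{c_i+k}},\qquad S_i=2^{c_i-c_{i-1}-L_{i-1}},\qquad c_0=L_0=0.
\]
Then $\sum_i\mu_i\ge H_r/2$, $\mu_i\ge1/W$ and $2^{L_i}\le2W$. Moreover $\min_kr_{c_i+k}\le S_i/2$, because $S_i\ge2W$ if the interval has $q\ge1$, and $S_i=2^{j_0}\ge2r_{j_0}$ if $q=0$.

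The $i$th block consists of the tensor factors $c_{i-1}+L_{i-1}+1,\dots,c_i+L_i$, viewed as $\CC^{S_i}\otimes(\CC^2)^{\otimes L_i}$. Let $z_i$ be independent random vectors in these blocks, each of the form $g\otimes u$ above. Put $z=z_1\otimes\dots\otimes z_n\otimes e$, where $e$ is a fixed unit vector in the remaining factors.

\emph{Reductions.} Let $\beta=e^\ell\ge1000JW$. If $D>\beta$, the conclusion is clear, since $H_r\le J$. It suffices to treat $1+2/\beta\le D\le\beta$. Indeed, the hypothesis for a smaller $D$ implies the hypothesis for $D=1+2/\beta$. The conclusion for that value would give $11/\beta\ge1/(20\sqrt W)$, which is false, so smaller $D$ cannot occur.

Let $M=\|Az\|^2$ and $\delta=\beta^{-108}$, and define the bounded martingale
\[
f_i=\EE[f\mid z_1,\dots,z_i],\qquad f=\min\{\max\{M,1\},D\}.
\]

\emph{Each $f_i$ is close to a Hermitian form in $z_i$.} Let $\PP_i$ and $\EE_i$ refer to $z_i$ alone. Let $G_i$ be the event that $\PP_i(M\notin[1,D])<1/\beta$. It does not depend on $z_i$, and $\PP(G_i^c)\le\beta\delta$. By \eqref{eq:crude} and the Paley--Zygmund inequality,
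\[
\PP_i\big(M\ge\tfrac12\EE_iM\big)\ge2^{-L_i-3}\ge1/\beta.
\]
On $G_i$ we therefore have $\EE_iM\le2D$, and then $\EE_iM^2\le2^{L_i+3}D^2\le\beta^3$. Put
\[
R_i=\EE[M\one_{G_i}\mid z_1,\dots,z_i].
\]
We have $f=M$ when $M\in[1,D]$, and $|f-M|\le1+M$ always. By the Cauchy--Schwarz inequality,
\[
\EE|f_i-R_i|\le\EE|f-M\one_{G_i}|\le D\beta\delta+\delta+(\beta^3\delta)^{1/2}\le\beta^{-52}.
\]
Fix $z_1,\dots,z_{i-1}$. As a function of $z_i$, $R_i$ is an average of nonnegative Hermitian forms, and hence is such a form. It has ranks at most $r_{c_i},\dots,r_{c_i+L_i}$. For $\mathcal V_k$, take the preimage under $x\mapsto z_1\otimes\dots\otimes z_{i-1}\otimes x$ of the subspace \eqref{eq:kernel} with $j=c_i+k$. This subspace does not depend on the later blocks.

\emph{Accumulation.} Let $\Omega_i$ be the event that $\EE[|f_i-R_i|\mid z_1,\dots,z_{i-1}]\le\beta^{-50}$. Then $\PP(\Omega_i^c)\le\beta^{-2}$. Put $p=\ell/(D^5-1)$ and $Z_i=\EE e^{p(f_i-1)}$, and note that $1\le e^{p(f_i-1)}\le\beta$. On $\Omega_i$, Lemma~\ref{lem:block} applies conditionally with $\varphi=f_i$. Hence
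\[
Z_i\ge e^{p^2\mu_i/100}\,\EE\big[e^{p(f_{i-1}-1)}\one_{\Omega_i}\big]\ge e^{p^2\mu_i/100}(Z_{i-1}-1/\beta)\ge e^{p^2\mu_i/100}(1-1/\beta)Z_{i-1}.
\]
Since $n\le J$, we obtain $e^\ell\ge Z_n\ge\frac12e^{p^2H_r/200}$. Thus $p^2H_r\le400\ell$, which is the assertion.
\end{proof}

\section{Appendix B}

We use two standard results. Suppose that membership in the sets $E_\theta$, $\theta\in\RR^P$, is decided by a fixed Boolean formula in the signs of $s$ polynomials of degree at most $k$ in $\theta$, whose coefficients depend on the point. Then this family has VC dimension at most $CP\ln(2ks)$ \cite{GJ,AB}. Given a probability measure and a family of VC dimension at most $v\ge1$, some set of at most $Cv\delta^{-1}\ln(2v/\delta)$ points meets every member of measure at least $\delta$ \cite{HW}. Our families are semialgebraic, so measurability causes no difficulty.

Put $\kappa=2\omega^2$. Note that $J\le T\le U$ and $s_l\le2\omega$. The network therefore has at most $(2\omega U)^C$ parameters.

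\begin{lem}\label{lem:linear}
For every architecture there are $t_0>0$ and a set $\mathcal Y\subset\RR^d$ of at most $(2\omega U)^C$ points with the following property. Every DCNN $h$ with this architecture is affine on $y+[-t_0,t_0]^d$ for some $y\in\mathcal Y$, with a linear part $A$ such that, for all $j\in[J]$,
\begin{enumerate}
\item[(a)] $\rho_j(A)\le\kappa n_j$;
\item[(b)] the first $2^j$ columns of $A$ form a matrix of rank at most $n_j$.
\end{enumerate}
\end{lem}

\begin{proof}
For each $l\in[T]$ independently, let $\xi_l\in\RR^d$ be the restriction of a sequence of period $\omega2^{j(l)}$ whose entries in one period are independent and uniform on $[-1,1]$. Put $\gamma=1/(2d^2U)$ and
\[
y_l=\sum_{k=1}^l\gamma^{2k}\xi_k,\qquad Q_l=y_l+[-\gamma^{2l+1},\gamma^{2l+1}]^d,\qquad Q_0=\RR^d.
\]
Then $Q_l\subset Q_{l-1}$, and $y_l$ has period $\omega2^{j(l)}$.

\emph{Affinity.} Fix $h$. Suppose that no preactivation in a layer $k<l$ takes both signs on $Q_k$. Then each preactivation in layer $l$ is an affine function $\alpha\cdot x+\alpha_0$ on $Q_{l-1}$, determined by $\xi_1,\dots,\xi_{l-1}$. It does not take both signs on $Q_l$ if
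\begin{equation}\label{eq:margin}
(\alpha\cdot y_l+\alpha_0)^2\ge\gamma^{4l+2}d\,\|\alpha\|^2.
\end{equation}
This is automatic for $\alpha=0$. Otherwise, $\alpha$ is supported in a window of length $\omega2^{j(l)}$, on which the entries of $\xi_l$ are independent. Some coordinate of $\alpha$ has modulus at least $\|\alpha\|/\sqrt d$. Conditioning on the other entries of $\xi_l$ in the window shows that \eqref{eq:margin} fails with probability at most $\gamma d$. There are at most $dU$ neurons. So the event $E_h$ that \eqref{eq:margin} holds for all of them, layer after layer, has probability at least $1/2$. On $E_h$, every ReLU acts on $Q_T$ as the identity or as zero, and $h$ is affine there. Let $t_0=\gamma^{2T+1}$.

\emph{Patch spaces.} Assume $E_h$, and consider a layer $l$ at level $j$. A neuron at position $i$ depends only on the window $[i2^j,(i+\omega)2^j)$. Call $i$ interior if $(i+\omega)2^j\le d$. Interior neurons use no padding, so those in one channel compute the same function of their windows. Say that interior positions congruent modulo $\omega$ have the same \emph{type}, and give each of the at most $\omega-1$ other positions its own type. There are fewer than $2\omega$ types.

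By periodicity, $y_l$ is the same on windows of the same type. Neurons of the same channel and type therefore have the same preactivation at $y_l$, and their gradients on $Q_l$ are shifts of one another by multiples of $2^j$. Each gradient has at most $\omega$ nonzero patches of length $2^j$. So the patches of all gradients in layer $l$ span a space of dimension at most $\kappa q_l$. The rows of $A$ are linear combinations of these gradients, which proves (a). Only position $0$ depends on the first $2^j$ coordinates, which proves (b).

\emph{A small set of centers.} Assign ``identity'' or ``zero'' to each pair of a channel and a type in each layer. There are at most $2^{2\omega U}$ assignments. For a fixed assignment, $\alpha$ and $\alpha_0$ are polynomials of degree at most $T$ in the filters and biases. The event $E_h$ holds exactly when, for some assignment, one representative neuron of each pair satisfies \eqref{eq:margin} and has the assigned weak sign of $\alpha\cdot y_l+\alpha_0$. This is a formula in at most $4\omega U2^{2\omega U}$ polynomials of degree at most $2T$. Hence the family $\{E_h\}$ has VC dimension at most $(2\omega U)^C$, and some $(2\omega U)^C$ realizations of $(\xi_l)_l$ meet every $E_h$. Let $\mathcal Y$ consist of the corresponding points $y_T$.
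\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Assume $H>0$. Let $\mathcal J_1=\{j:\kappa n_j\le2^{j-1}\}$, and let $\mathcal J_2$ consist of the other levels with $n_j<2^j$. All these levels have $n_j\le2^{j-1}$.

If $\mathcal J_1$ carries at least half of $H$, take $z$ from Proposition~\ref{prop:core} with $\mathcal J=\mathcal J_1$ and $r_j=\kappa n_j$. Otherwise let $j_0=\min\mathcal J_2$. Then
\[
\frac H2\le\sum_{j\ge j_0}\frac{2\kappa}{2^j}\le\frac{2\kappa}{n_{j_0}}.
\]
In this case take $z$ from the proposition with $j_0$ in place of $J$, $\mathcal J=\{j_0\}$ and $r_{j_0}=n_{j_0}$, and pad it with zeros. In both cases $\sum1/r_j\ge H/(4\kappa)$, and we can take $W=\kappa U$. By (a) and (b), respectively, the proposition applies to every matrix given by Lemma~\ref{lem:linear}.

These matrices form a small family, by the factorization of \cite{LFZ}. The two halves of a patch of length $2^j$ are patches of length $2^{j-1}$. Express a basis of each patch space through a basis of the previous one. By (a), this writes $A$ as a composition of $J$ linear convolutions of size and stride $2$, with at most $\kappa U$ channels, and a final matrix. So the entries of $A$ are fixed polynomials of degree at most $J+1$ in $(2\omega U)^C$ variables. The sets
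\[
\{z:\|Az\|^2>\lambda\},\qquad\{z:\|Az\|^2<\lambda\},
\]
with $A$ of this form and $\lambda\in\RR$, thus form a family of VC dimension at most $(2\omega U)^C$. Choose a set $\mathcal Z$ of at most $(2\omega U)^C\sqrt N\ln N$ unit vectors that meets every member of probability at least $\frac12N^{-1/2}$. Fix $0<t\le t_0$ smaller than half of every distance between distinct points of $\mathcal Y$, and put
\[
X=\mathcal Y\cup\{y+t\operatorname{Re}\zeta,\ y+t\operatorname{Im}\zeta:\ y\in\mathcal Y,\ \zeta\in\mathcal Z\}.
\]
If the exponent in the assumption on $N$ is large enough, then $|X|\le N$ and $\ell:=\frac1{216}\ln N\ge\ln(1000JW)$.

Let $h$ be any DCNN with $\Delta=\dist(h,X)<\infty$, and take $y$ and $A$ from Lemma~\ref{lem:linear}. For $v=\operatorname{Re}\zeta$ and $v=\operatorname{Im}\zeta$ we have $h(y+tv)-h(y)=tAv$. Since $A$ is real, $\|A\zeta\|^2=\|A\operatorname{Re}\zeta\|^2+\|A\operatorname{Im}\zeta\|^2$. Hence, for some $\lambda>0$,
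\begin{equation}\label{eq:sample}
\lambda\le\|A\zeta\|^2\le\lambda\Delta^2\qquad\text{for all }\zeta\in\mathcal Z.
\end{equation}
By the choice of $\mathcal Z$, $\PP(\|Az\|^2/\lambda\notin[1,\Delta^2])\le N^{-1/2}=e^{-108\ell}$. Proposition~\ref{prop:core} gives
\[
\Delta^{10}-1\ge\frac1{20}\sqrt{\frac{\ell H}{4\kappa}}\ge\frac c\omega\sqrt{H\ln N}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Take the same $X$, and let $F(x)=\min_{y\in\mathcal Y}\|x-y\|$. By the choice of $t$, $F(y+tv)-F(y)=t\|v\|$ for the vectors $v$ above. If $F=\Psi\circ h$ on $X$ and $\Lip(\Psi)<\infty$, then $\|v\|/\Lip(\Psi)\le\|Av\|\le\Lip(h|_X)\|v\|$. So \eqref{eq:sample} holds with $\Delta=\Lip(\Psi)\Lip(h|_X)$, and we conclude in the same way.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2d}]
Order the $4^J$ pixels by recursive division into quadrants, as in \cite{LFZ}. Dyadic squares of side $2^j$ become the consecutive patches of length $4^j$, all ordered alike. Lemma~\ref{lem:random} holds with groups of four feature vectors in place of pairs, and gives the upper bound.

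In Lemma~\ref{lem:linear}, take $d=4^J$, and let $\xi_l$ have period $\omega2^{j(l)}$ in both directions. The type of a position is the pair of its one-dimensional types. There are at most $4\omega^2$ types, and each gradient meets at most $\omega^2$ dyadic squares of side $2^j$. The same proof gives $\rho_{2j}(A)\le\kappa n_j$ with $\kappa=4\omega^4$, and shows that the first $4^j$ columns of $A$ have rank at most $n_j$. The proof of the lower bound then applies with this $\kappa$, with $4^j$ in place of $2^j$, and with convolutions of size and stride $4$ in the factorization. Proposition~\ref{prop:core} is used at the even indices $2j$.
\end{proof}

\end{document}
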